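# A Short Proof of the Oracle Inequalities for Bellman Tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitted $Q$-functions and occupancy ratios are hard to compare in off-policy evaluation, since neither target is observed. Van der Laan, Syrgkanis, and Kallus recently proposed three penalized Bellman tournaments for this purpose and proved oracle inequalities that allow misspecified candidates and dependent data. We give one short proof for all three, with the same hypotheses and bounds. The main step is an inequality for the empirical occupancy-ratio scores that holds sample by sample and follows from $\log x\le x-1$. It replaces the Kullback–Leibler contraction argument and the truncated comparison density of the original proof. It also gives the three tournaments a common form, so that one deviation bound and one deterministic comparison suffice. The proof is self-contained, including the concentration bounds.

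## 1 Introduction

### 1.1 Motivation

Off-policy evaluation (OPE) assesses one policy from transitions logged under another. Many estimators rely on a fitted $Q$-function, a fitted occupancy ratio, or both. The data contain labels for neither function, so competing fits cannot be ranked by an ordinary held-out loss.

Van der Laan, Syrgkanis, and Kallus (2026), henceforth VSK, address this with *pairwise Bellman validation* (PBV), which tests each candidate against critics built from its competitors. Their main result, Theorem 5.2, concerns a two-stage procedure. Adjoint PBV (A-PBV) chooses an occupancy ratio, and importance-weighted PBV (IW-PBV) uses that ratio to choose a $Q$-function. Their Theorem 5.1 treats an unweighted selector under a coercivity condition. The three selectors have a similar design, but each receives its own analysis.

### 1.2 Contributions

We prove both theorems by a common argument. The selectors, the powers of $1-\gamma$, the logarithmic factors, and the leading constants of the unweighted bound are unchanged. The table compares the two proofs.

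| Step | VSK | This paper |
|---|---|---|
| Lower bound on ratio scores | KL contraction, a variational inequality, and a truncated density with its own Bellman defect | One scalar inequality, averaged over the sample |
| Score deviations | One argument per selector, including a max–min representation for IW-PBV | One bound for reweighted averages |
| Comparison with the best candidate | One quadratic inequality per selector | One deterministic lemma |
| Imported tail bounds | Jiang et al. (2018), Freedman (1975), de la Peña (1999) | None |

### 1.3 Related work

**Relation to the original proof.** To our knowledge, VSK give the only earlier proof. We keep four of their ideas:

- examining only the row and column of the best candidate;
- expanding a weight error in square roots;
- bounding Bellman residuals by the Bellman quadratic form;
- taking a union bound over the candidate weights.

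They use the square-root expansion for IW-PBV. The new inequality (S7) lets it serve for A-PBV as well, so the KL contraction of van der Laan and Kallus (2026) is no longer needed.

**Pairwise tests and logarithmic inequalities.** Selection in Hellinger distance by pairwise tests goes back to Le Cam and Birgé; see Birgé (2006) and Baraud (2011). Our scalar inequality is a discounted relative of the elementary estimate by which Diaconis and Saloff-Coste (1996) compare the Dirichlet forms $\mathcal E(f,\log f)$ and $\mathcal E(\sqrt f,\sqrt f)$.

**Concentration for Markov chains.** Lemma S1 is a known type of Bernstein bound, and we claim no novelty for it. Its proof combines the decomposition of Gao, Guillin, and Wu (2010, Section 2.1) with the operator comparison of León and Perron (2004), developed further by Fan et al. (2021) and Kachaiev (2026). Huang and Li (2024) and Zhu (2026) obtain Bernstein-type bounds under a weaker gap condition.

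## 2 OPE setup

### 2.1 MDP and validation data

Fix a Markov decision process (MDP), a target policy $\pi$, an initial state–action law $d_0$, and a discount $\gamma\in[0,1)$. Put $\alpha:=1-\gamma$. A transition $(X,R,S')$ consists of a state–action pair, a reward, and a next state. Write
$$
r(x):=\mathbb E[R\mid X=x],\quad (\pi f)(s):=\int f(s,a)\,\pi(\mathrm da\mid s),\quad (P_\pi f)(x):=\mathbb E[(\pi f)(S')\mid X=x].
$$

We condition on the training data throughout, so the candidates $Q_1,\dots,Q_K$ and $w_1,\dots,w_M$ are fixed. In the validation sample $(X_t,R_t,S_t')_{t\le n}$, the sequence $(X_t)$ is a stationary Markov chain with marginal $\nu$ and transition operator $P_b$. Given $X_t$ and all earlier transitions, $(R_t,S_t')$ follows the MDP law at $X_t$.

The validation average is $\mathbb P_n$. The symbol $\mathbb P_n^0$ denotes either the average over $n$ independent draws from $d_0$ or the exact expectation under $d_0$. For a measure $\lambda$, we write $\|\cdot\|_\lambda$ and $\langle\cdot,\cdot\rangle_\lambda$ for the norm and inner product of $L^2(\lambda)$. Finally, $H(p,q):=\|\sqrt p-\sqrt q\|_\nu$ and $[K]:=\{1,\dots,K\}$.

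### 2.2 Bellman and adjoint Bellman equations

Let $A:=I-\gamma P_\pi$ and $\mathcal B_\pi Q:=r+\gamma P_\pi Q$. The target $Q$-function $Q^\pi=\sum_{t\ge0}(\gamma P_\pi)^tr$ solves $AQ^\pi=r$.

The discounted occupancy law is $d:=\alpha\sum_{t\ge0}\gamma^td_0P_\pi^t$. It is assumed to have a density $w^\pi$ with respect to $\nu$, which may vanish or be unbounded. The adjoint Bellman equation $d=\alpha d_0+\gamma dP_\pi$ gives, for $f\in L^2(d)$,
$$
\mathbb E_d[Af]=\alpha\,\mathbb E_{d_0}f,\qquad \alpha\|f\|_{d_0}^2+\gamma\,\mathbb E_d[P_\pi(f^2)]=\|f\|_d^2. \tag{1}
$$

## 3 Motivation and key ideas for the proof

### 3.1 The existing argument

Each selector minimizes the row maximum of a score matrix, whose entries are absolute empirical moments minus penalties. For occupancy ratios, KL contraction bounds the population moment of the ideal critic $\log(w_j/w^\pi)$ from below. Under the hypotheses of the theorem, however, this critic can be infinite. VSK therefore truncate $w^\pi$ to within a factor two of the best candidate. The truncated density no longer solves the adjoint Bellman equation, and its defect must be carried through the lower bound, the cross moments, and the variances.

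### 3.2 Key ideas behind the short proof

First, the ideal critic can be avoided. For $x,y>0$, the inequality $\log u\ge1-1/u$, used at $u=\sqrt x$ and $u=x/y$, gives
$$
\begin{aligned}
x(\log x-\gamma\log y)&=2\alpha x\log\sqrt x+\gamma x\log(x/y)\\
&\ge 2\alpha(x-\sqrt x)+\gamma(x-y)\\
&=\alpha(\sqrt x-1)^2+(x-1)-\gamma(y-1).
\end{aligned} \tag{2}
$$
Let $w_k$ be the best candidate, and take $x$ and $y$ to be the values of $w_j/w_k$ before and after a transition. Then (2) bounds the empirical moment of $w_j$ from below by four times the penalty plus an empirical Bellman moment of $w_k$.

Second, the $Q$-function scores have the same structure, by the triangle inequality. In all three tournaments it is therefore enough to bound moments of the best candidate from above and penalties from below.

Third, these quantities are built from averages whose weight differs from a target density by a known Hellinger error. A single estimate, Lemma S2, covers them all.

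## 4 Pairwise Bellman validation algorithms

We recall the selectors of VSK. Ties go to the smallest index.

### 4.1 Unweighted PBV

Set $Q_0:=0$. For $0\le i\le K$, define the temporal-difference (TD) residual and its conditional mean by
$$
\varepsilon_i:=Q_i(X)-R-\gamma(\pi Q_i)(S'),\qquad \mu_i:=\mathbb E[\varepsilon_i\mid X]=Q_i-\mathcal B_\pi Q_i .
$$
For a weight $w\ge0$, let
$$
\widehat{\mathcal M}_{ij}(w):=\big|\mathbb P_n[w(Q_i-Q_j)\varepsilon_i]\big|-\tfrac14\big|\mathbb P_n[w(Q_i-Q_j)(\varepsilon_i-\varepsilon_j)]\big|,
$$
where functions without arguments are evaluated at $X$. Let $\widehat i(w)$ minimize $\max_{0\le j\le K}\widehat{\mathcal M}_{ij}(w)$ over $i\in[K]$. Unweighted PBV returns $Q_{\widehat i(1)}$.

### 4.2 Adjoint PBV and importance-weighted PBV

For $i,j\in[M]$, define the adjoint moments and scores
$$
\begin{aligned}
\widehat{\mathcal R}_i(f)&:=\mathbb P_n\big[w_i(X)\{f(X)-\gamma(\pi f)(S')\}\big]-\alpha\,\mathbb P_n^0f,\\
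\widehat{\mathcal S}_{ij}&:=\big|\widehat{\mathcal R}_i\big(\log(w_i/w_j)\big)\big|-\tfrac{\alpha}{4}\,\mathbb P_n\big[(\sqrt{w_i}-\sqrt{w_j})^2\big].
\end{aligned}
$$
A-PBV returns $\widehat w:=w_{\widehat i_w}$, where $\widehat i_w$ minimizes $\max_j\widehat{\mathcal S}_{ij}$. IW-PBV reuses the validation sample and returns $\widehat Q:=Q_{\widehat i(\widehat w)}$.

## 5 Finite-sample guarantees

Both theorems use the following conditions. We keep VSK's labels.

**(A1)** *Spectral gap.* For some $g_b\in(0,1]$, either

- (i) $\|P_bf\|_\nu\le(1-g_b)\|f\|_\nu$ for all mean-zero $f\in L^2(\nu)$, or
- (ii) $P_b$ is self-adjoint and $\langle f,P_bf\rangle_\nu\le(1-g_b)\|f\|_\nu^2$ for all such $f$.

**(B2)** *Bounded differences and TD means.* Almost surely, $|Q_i-Q_j|\le H_Q$ and $|\mu_i|\le G_Q$ for $0\le i,j\le K$.

**(B3)** *Subexponential TD noise.* Almost surely, $\mathbb E[e^{|\varepsilon_i-\mu_i|/\sigma_Q}\mid X]\le2$ for $0\le i\le K$.

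VSK also list second-moment conditions (B1) and (B5). Except for $Q^\pi\in L^2(\nu)$, these follow from (B2) and (B3), because $Q_0=0$ and $\varepsilon_0=-R$.

### 5.1 Unweighted PBV

Let $k^\star$ minimize $\|Q_i-Q^\pi\|_\nu$ over $i\in[K]$.

**(A2)** *Coercivity.* For some $\kappa_\nu\in(0,1]$, every $h=Q_j-Q_{k^\star}$ with $0\le j\le K$ satisfies $|\langle h,Ah\rangle_\nu|\ge\kappa_\nu\|h\|_\nu^2$.

**Theorem 5.1 (VSK).** *Assume (A1), (A2), (B2), (B3), and $Q^\pi\in L^2(\nu)$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\|Q_{\widehat i(1)}-Q^\pi\|_\nu\le\|Q_{k^\star}-Q^\pi\|_\nu+\frac2{\kappa_\nu}\|Q_{k^\star}-\mathcal B_\pi Q_{k^\star}\|_\nu+\frac{C_{\rm unw}}{\kappa_\nu}\sqrt{\frac{\log(12K/\delta)}{ng_b}},
$$
*where $C_{\rm unw}$ depends only on $H_Q,G_Q,\sigma_Q$.*

### 5.2 Adjoint PBV and importance-weighted PBV

**(A3)** *Coverage and bounded ratios.* We have $d_0\ll\nu$ and $\nu P_\pi\ll\nu$. Moreover, $0<w_i\le\overline w$ and $w_i/w_j\le C_w$ hold $\nu$-almost surely for all $i,j\in[M]$.

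**Theorem 5.2 (VSK).** *Assume (A1), (A3), (B2), and (B3). For $\delta\in(0,1)$, set*
$$
\Gamma:=\min_{i\in[M]}H(w_i,w^\pi)+\sqrt{\frac{\log(48M/\delta)}{ng_b}}.
$$
*With probability at least $1-\delta$, both of the following hold:*
$$
H(\widehat w,w^\pi)\le\frac{C_{\rm ratio}\,\Gamma}{1-\gamma}, \tag{3}
$$
$$
\|\widehat Q-Q^\pi\|_d\le C_{\rm IW}\left[\frac{\min_{i\in[K]}\|Q_i-Q^\pi\|_d}{\sqrt{1-\gamma}}+\frac1{1-\gamma}\sqrt{\frac{\log(24MK/\delta)}{ng_b}}+\frac{\Gamma}{(1-\gamma)^{3/2}}\right]. \tag{4}
$$
*Here $C_{\rm ratio}$ depends only on $C_w,\overline w$, and $C_{\rm IW}$ depends only on these and $H_Q,G_Q,\sigma_Q$.*

Appendices A–D contain the complete proofs.

## 6 Discussion

The proof separates the roles of the assumptions. The spectral gap is used only in Lemma S1. The comparison between two ratio candidates is algebraic, and the occupancy law enters only through (1). Thus KL contraction motivates the log-ratio critics but is not required for their analysis. We have not revisited the supplementary results of VSK, such as their population KL bounds or the extension to soft control.

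### AI use statement

This paper, including its proofs, was written by an AI model.

## Appendix A. Shared concentration and comparison bounds

Assume (A1). For a tail parameter $u>0$, write $\eta:=\sqrt{u/(ng_b)}$. Constants $C\ge1$ may grow from line to line and never depend on $n,M,K,u,g_b,\kappa_\nu$, or $\gamma$.

**Lemma S1 (Chain averages).** *If $|V|\le1/4$, then with probability at least $1-e^{-u}$,*
$$
\mathbb P_nV(X)\le\mathbb E_\nu V+2\,\mathbb E_\nu V^2+\eta^2 .
$$

*Proof.* Norms and inner products are those of $L^2(\nu)$. Put $V_0:=V-\mathbb E_\nu V$ and $U:=V_0-2\|V_0\|^2$. Write any $\psi\in L^2(\nu)$ as $c+\psi_0$, with $c=\mathbb E_\nu\psi$. Since $|V_0|\le1/2$,
$$
\mathbb E_\nu[V_0\psi^2]=2c\langle V_0,\psi_0\rangle+\mathbb E_\nu[V_0\psi_0^2]\le2c^2\|V_0\|^2+\tfrac12\|\psi_0\|^2+\tfrac12\|\psi_0\|^2 .
$$
As $c^2\le\|\psi\|^2$, this gives $\mathbb E_\nu[U\psi^2]\le\|\psi_0\|^2$. Hence
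$$
N(\psi)^2:=c^2+(1-g_b)\|\psi_0\|^2\le\mathbb E_\nu[(1-g_bU)\psi^2]\le\mathbb E_\nu[e^{-g_bU}\psi^2].
$$
With $D:=e^{g_bU/2}$, this says $N(D\phi)\le\|\phi\|$ for every $\phi$. Taking $\phi=D$ gives $\|D\|^2\le N(D^2)\le\|D\|$, so $\|D\|\le1$.

The operator $T\phi:=D\,P_b(D\phi)$ also has norm at most one. In case (i) of (A1), Cauchy–Schwarz gives $\langle\psi,P_b\psi'\rangle\le N(\psi)N(\psi')$, so $\langle\phi,T\phi'\rangle\le\|\phi\|\|\phi'\|$. In case (ii), $T$ is self-adjoint and preserves positivity, and
$$
|\langle\phi,T\phi\rangle|\le\langle|\phi|,T|\phi|\rangle\le N(D|\phi|)^2\le\|\phi\|^2 .
$$
By the Markov property, $\mathbb E\exp\{g_b\sum_tU(X_t)\}=\langle D,T^{n-1}D\rangle\le1$. Markov's inequality now gives $\mathbb P_nU\le\eta^2$ with the stated probability. ∎

**Lemma S2 (Reweighted averages).** *Let $0\le w\le W$ be a fixed weight, let $q$ be a probability density with respect to $\nu$, and put $\rho:=H(w,q)$. Let $Y$ be a function of a transition, with $\mu:=\mathbb E[Y\mid X]$. Suppose that a constant $B>0$ and a function $0\le s\le B$ satisfy*
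$$
\mathbb E[|Y|^l\mid X]\le l!\,B^{l-2}s(X)^2\qquad(l=2,3,\dots). \tag{S1}
$$
*Then, for a constant $C=C(B,W)$, with probability at least $1-4e^{-u}$,*
$$
\big|\mathbb P_n[wY]-\mathbb E_{q\nu}\mu\big|\le C\big\{\eta\|s\|_{q\nu}+\rho\|\mu\|_{q\nu}+\eta^2+\rho^2\big\}. \tag{S2}
$$

Note that (S1) holds with $s^2=\mathbb E[Y^2\mid X]$ whenever $|Y|\le B$.

*Proof.* Put $v:=\|ws\|_\nu$, fix either sign in $\lambda:=\pm\eta/(v+8BW\eta)$, and define
$$
V:=\lambda w\mu+2\lambda^2w^2s^2 .
$$
Since $|\mu|\le\sqrt2\,s$ and $|\lambda|BW\le1/8$, we have $|V|\le2|\lambda|ws\le1/4$. Expanding the exponential and using (S1) gives $\mathbb E[e^{\lambda wY}\mid X]\le1+V\le e^V$. Successive conditioning therefore yields $\mathbb E\exp\{n\,\mathbb P_n[\lambda wY-V]\}\le1$.

By Markov's inequality and Lemma S1, with probability at least $1-2e^{-u}$,
$$
\lambda\,\mathbb P_n[wY]\le\mathbb P_nV+u/n\le\lambda\,\mathbb E_\nu[w\mu]+10\lambda^2v^2+2\eta^2 .
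$$
Using both signs and dividing by $|\lambda|$, we obtain, with probability at least $1-4e^{-u}$,
$$
\big|\mathbb P_n[wY]-\mathbb E_\nu[w\mu]\big|\le12\eta v+16BW\eta^2. \tag{S3}
$$
To replace $w$ by $q$, write $\sqrt w=\sqrt q+\zeta$. Then $\|\zeta\|_\nu=\rho$ and $w-q=2\sqrt q\,\zeta+\zeta^2$, so
$$
v\le\sqrt W\,(\|s\|_{q\nu}+B\rho),\qquad\big|\mathbb E_\nu[(w-q)\mu]\big|\le2\rho\|\mu\|_{q\nu}+\sqrt2B\rho^2 .
$$
Combining these bounds with (S3) and $2\eta\rho\le\eta^2+\rho^2$ proves (S2). ∎

**Lemma S3 (Tournament comparison).** *Let $I\subseteq J$ be finite sets, let $k\in I$, and let $\widehat i$ minimize $\max_{j\in J}\mathcal T_{ij}$ over $i\in I$. Suppose that nonnegative numbers $m_j,p_j,x_j,\beta,z$ satisfy*
$$
\mathcal T_{kj}\le m_j-\tfrac14p_j\quad(j\in J),\qquad\mathcal T_{jk}\ge\tfrac34p_j-m_j\quad(j\in I), \tag{S4}
$$
$$
m_j\le\beta x_j+z(x_j+\beta+z),\qquad p_j\ge x_j^2-z(x_j+\beta+z)\quad(j\in J). \tag{S5}
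$$
*Then $x_{\widehat i}\le2\beta+6z$.*

*Proof.* Put $c:=\beta+3z$. From $(\beta+2z)x_j\le x_j^2/4+(\beta+2z)^2$, we get
$$
\beta x_j+2z(x_j+\beta+z)\le\tfrac14x_j^2+c^2 .
$$
Thus $\mathcal T_{kj}\le c^2$ and $\mathcal T_{jk}\ge x_j^2/2-c^2$. By the choice of $\widehat i$,
$$
\tfrac12x_{\widehat i}^2-c^2\le\mathcal T_{\widehat ik}\le\max_j\mathcal T_{kj}\le c^2,
$$
so $x_{\widehat i}\le2c$. ∎

## Appendix B. Proof for A-PBV

Assume (A3). Let $k$ minimize $H(w_i,w^\pi)$, and call the minimum $\rho$. We show that, for $C=C(C_w,\overline w)$,
$$
H(\widehat w,w^\pi)\le C(\rho+\eta)/\alpha\quad\text{with probability at least }1-20Me^{-u}. \tag{S6}
$$
Put $F_j:=w_j/w_k$ and $\tau_j:=\|\sqrt{F_j}-1\|_d$. By (A3), $F_j\in[C_w^{-1},C_w]$ almost surely under each of $\nu$, $\nu P_\pi$, $d_0$, and $d$.

*Score comparison.* Define
$$
p_j:=\alpha\,\mathbb P_n\big[w_k(\sqrt{F_j}-1)^2\big],\qquad m_j:=\max\big\{|\widehat{\mathcal R}_k(\log F_j)|,\,|\widehat{\mathcal R}_k(F_j-1)|\big\}.
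$$
Apply (2) with $x=F_j(X_t)$ and $y=F_j(S_t',a)$. Integrate over $\pi(\mathrm da\mid S_t')$, multiply by $w_k(X_t)$, and average over $t$. Adding the inequality $-\alpha\mathbb P_n^0\log F_j\ge-\alpha\mathbb P_n^0(F_j-1)$ gives
$$
\widehat{\mathcal R}_j(\log F_j)\ \ge\ p_j+\widehat{\mathcal R}_k(F_j-1). \tag{S7}
$$
Both $\widehat{\mathcal S}_{jk}$ and $\widehat{\mathcal S}_{kj}$ carry the penalty $p_j/4$. Hence $\widehat{\mathcal S}_{jk}\ge3p_j/4-m_j$ by (S7), and $\widehat{\mathcal S}_{kj}\le m_j-p_j/4$ by definition. This is (S4).

*Validation deviation.* Let $f$ be $\log F_j$ or $F_j-1$. In both cases $|f|\le2\sqrt{C_w}\,|\sqrt{F_j}-1|$, so $|f|\le C$ and $\|f\|_d\le C\tau_j$. We apply Lemma S2 to three kinds of bounded variables.

1. Take $Y=f(X)-\gamma(\pi f)(S')$ and $(w,q)=(w_k,w^\pi)$. Then $\mu=Af$ and, by Jensen's inequality, $s^2\le2f^2+2\gamma^2P_\pi(f^2)$. By (1), $\mathbb E_d\mu=\alpha\mathbb E_{d_0}f$ and $\|\mu\|_d\le\|s\|_d\le2\|f\|_d$.
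2. If $\mathbb P_n^0$ is empirical, regard the initial draws as a chain with marginal $d_0$. This chain satisfies (A1). Taking $Y=f(X)$ and $w=q=1$, and using $\alpha\|f\|_{d_0}\le\|f\|_d$ from (1), gives $\alpha|\mathbb P_n^0f-\mathbb E_{d_0}f|\le C\eta(\|f\|_d+\eta)$.
3. Take $Y=(\sqrt{F_j(X)}-1)^2$ and $(w,q)=(w_k,w^\pi)$. Then $\mathbb E_d\mu=\tau_j^2$ and $\|\mu\|_d=\|s\|_d\le C\tau_j$.

The terms $\alpha\mathbb E_{d_0}f$ from items 1 and 2 cancel in $\widehat{\mathcal R}_k(f)$. There are at most $5M$ applications in total. So, with probability at least $1-20Me^{-u}$, every $j$ satisfies
$$
m_j\le C(\rho+\eta)(\tau_j+\rho+\eta),\qquad p_j\ge\alpha\tau_j^2-C(\rho+\eta)(\tau_j+\rho+\eta).
$$

*Conclusion.* These bounds imply (S5) with $x_j=\sqrt\alpha\,\tau_j$, $\beta=0$, and $z=C(\rho+\eta)/\sqrt\alpha$. Lemma S3 gives $\tau_{\widehat i_w}\le6C(\rho+\eta)/\alpha$. Finally,
$$
\sqrt{w_j}-\sqrt{w^\pi}=\sqrt{F_j}\,(\sqrt{w_k}-\sqrt{w^\pi})+(\sqrt{F_j}-1)\sqrt{w^\pi},
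$$
so $H(w_j,w^\pi)\le\sqrt{C_w}\,\rho+\tau_j$. Taking $j=\widehat i_w$ proves (S6). ∎

## Appendix C. Proofs for $Q$-function selection

### C.1 Common score bounds

Assume (B2) and (B3). Fix $k\in[K]$, and let $w,q,\rho$ be as in Lemma S2. For $0\le j\le K$, define
$$
h_j:=Q_j-Q_k,\qquad m_j:=\big|\mathbb P_n[wh_j\varepsilon_k]\big|,\qquad p_j:=\big|\mathbb P_n[wh_j(\varepsilon_j-\varepsilon_k)]\big|.
$$
Since $|\mathbb P_n[wh_j\varepsilon_j]|\ge p_j-m_j$, the scores $\widehat{\mathcal M}_{ij}(w)$ satisfy (S4) with $I=[K]$ and $J=\{0,\dots,K\}$.

Condition (B3) gives $\mathbb E[|\varepsilon_i-\mu_i|^l\mid X]\le l!\,\sigma_Q^l$. Put $L:=2(G_Q+\sigma_Q)$. By Minkowski's inequality, both $\xi=\varepsilon_k$ and $\xi=\varepsilon_j-\varepsilon_k$ satisfy $\mathbb E[|\xi|^l\mid X]\le l!\,L^l$. Thus $Y=h_j\xi$ satisfies (S1) with $s=L|h_j|$ and $B=LH_Q$. Its conditional mean is $h_j\mu_k$ in the first case and $h_jAh_j$ in the second.

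Apply Lemma S2 to these two variables for each of the $K$ indices $j\ne k$; the case $j=k$ is trivial. With probability at least $1-8Ke^{-u}$, every $j$ satisfies
$$
\begin{gathered}
m_j\le|\langle h_j,\mu_k\rangle_{q\nu}|+E_j,\qquad p_j\ge|\langle h_j,Ah_j\rangle_{q\nu}|-E_j,\\
E_j:=C\big\{\eta\|h_j\|_{q\nu}+\rho\|\mu_k\|_{q\nu}+\rho\|Ah_j\|_{q\nu}+\eta^2+\rho^2\big\},
\end{gathered} \tag{S8}
$$
where $C=C(H_Q,G_Q,\sigma_Q,W)$.

### C.2 Importance-weighted PBV

Assume also (A3). Then $P_\pi$ has norm at most one on $L^\infty(\nu)$. Since $\mathbb E[|R|\mid X]\le G_Q+\sigma_Q$, the series for $Q^\pi$ converges absolutely in that space. In particular, $Q^\pi\in L^2(d)$ and $\mu_k=A(Q_k-Q^\pi)$.

Take $q=w^\pi$, and let $k$ attain $y:=\min_{i\in[K]}\|Q_i-Q^\pi\|_d$. By (1) and Jensen's inequality, $\gamma P_\pi$ has norm at most $\sqrt\gamma$ on $L^2(d)$. If $T$ is this operator or its adjoint in $L^2(d)$, then
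$$
2\langle h,Ah\rangle_d=\|h-Th\|_d^2+\|h\|_d^2-\|Th\|_d^2\ge\|h-Th\|_d^2+\alpha\|h\|_d^2 .
$$
Set $x_j:=\langle h_j,Ah_j\rangle_d^{1/2}$ and $\beta:=\sqrt2\,y$, and let $A^*$ be the adjoint of $A$ in $L^2(d)$. It follows that
$$
\|h_j\|_d\le\sqrt{2/\alpha}\,x_j,\qquad\|Ah_j\|_d\le\sqrt2\,x_j,\qquad|\langle h_j,\mu_k\rangle_d|\le\|A^*h_j\|_d\,y\le\beta x_j .
$$
Also $\|\mu_k\|_d\le2y=\sqrt2\,\beta$. Hence (S8) implies (S5) with $z=\sqrt2\,C(\rho+\eta/\sqrt\alpha)$. By Lemma S3 and the triangle inequality, with probability at least $1-8Ke^{-u}$,
$$
\|Q_{\widehat i(w)}-Q^\pi\|_d\le y+\sqrt{\frac2\alpha}\,(2\beta+6z)=\Big(1+\frac4{\sqrt\alpha}\Big)y+12C\Big\{\frac{H(w,w^\pi)}{\sqrt\alpha}+\frac\eta\alpha\Big\}. \tag{S9}
$$

### C.3 Unweighted PBV

*Proof of Theorem 5.1.* Take $w=q=1$ and $k=k^\star$, so that $\rho=0$. By (A2), Cauchy–Schwarz, and $\kappa_\nu\le1$, the bounds (S8) imply (S5) with
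$$
x_j=\sqrt{\kappa_\nu}\,\|h_j\|_\nu,\qquad\beta=\|\mu_k\|_\nu/\sqrt{\kappa_\nu},\qquad z=C\eta/\sqrt{\kappa_\nu}.
$$
Lemma S3 gives $\|Q_{\widehat i(1)}-Q_k\|_\nu\le(2\|\mu_k\|_\nu+6C\eta)/\kappa_\nu$. Choose $u=\log(12K/\delta)$, for which $8Ke^{-u}\le\delta$, and apply the triangle inequality. ∎

## Appendix D. Proof for joint selection

*Proof of Theorem 5.2.* With $u=\log(48M/\delta)$, the bound (S6) gives (3) outside an event of probability at most $5\delta/12$.

Next take $u=\log(24MK/\delta)$, and apply (S9) to each of the fixed weights $w_1,\dots,w_M$, with $W=\overline w$. Outside an event of probability at most $\delta/3$, all $M$ bounds hold. In particular, (S9) holds for the data-dependent weight $\widehat w$.

Substituting (3) into that bound and using $1+4/\sqrt\alpha\le5/\sqrt\alpha$ gives (4). The total failure probability is at most $3\delta/4$. ∎
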